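# OPTIMAL LEARNING WITH ARBITRARY PRIORS: WHEN NEUTRAL EVIDENCE CANNOT RAISE THE GITTINS INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract**

A basic principle of optimal learning states that evidence which leaves the estimated value of an alternative unchanged should not make it more attractive. We determine exactly when this is true of the Gittins index. The rewards are conditionally independent and identically distributed, or form a conditional Lévy process with locally equivalent laws, and their law is determined by their unknown mean. We prove that the principle holds for every prior if and only if every likelihood function is unimodal in the mean. No conjugacy, sufficient statistic, or monotone likelihood ratio is required. For one-parameter exponential families with arbitrary priors, we extend the comparison to finite-horizon allocation problems with independent arms and payoffs that are affine in the means. Without unimodality, we show that the expected time integral of the squared exploration bonus is at most the prior variance divided by the discount rate, and that this constant is sharp.

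*Keywords:* Gittins indices; optimal learning; multi-armed bandit; conditional Lévy process; nonconjugate prior; unimodal likelihood

2020 Mathematics Subject Classification: Primary 60G40; Secondary 62L05, 60E15, 60G51

## 1. Introduction

In a Bayesian multi-armed bandit problem, a decision-maker repeatedly chooses among alternatives with unknown mean rewards. Under independent beliefs and geometric discounting, it is optimal to choose the alternative with the largest Gittins index (Gittins *et al.* (2011)). The index is the current estimate of the mean plus a bonus for exploration. It is rarely available in closed form, so much of our understanding of it rests on one qualitative rule: at a given estimate, the bonus falls as evidence accumulates.

This rule has been proved in specific models. Gittins and Wang (1992) established it for Bernoulli and normal arms, with related results in other cases. Yu (2011a) treated exponential families with conjugate priors and general discount sequences, and obtained nonconjugate versions for Bernoulli and normal rewards. Yu (2011b) treated the weight of a Dirichlet process prior. Ding and Ryzhov (2016) modeled non-Gaussian rewards by conditional Lévy processes, and showed in the gamma-exponential and gamma-Poisson problems that the index increases with the posterior mean and decreases with time. In sequential testing, related results for arbitrary priors were given by Ekström and Vaicenavicius (2015) for Brownian motion, and by Ekström and Wang (2022) for a class of exponential families.

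Ding and Ryzhov (2016) remark that their analysis applies to any conditional Lévy model in which future posterior means satisfy certain stochastic and convex orderings. This raises the question of which reward models obey the rule. A general model has no low-dimensional sufficient statistic on which to run an induction. Furthermore, the convex ordering can fail in models where the indices are nevertheless ordered (Section 2.3).

We therefore work directly with the discounted time for which an optimal rule plays an arm, viewed as a function of the true mean. By comparing the stopping problem with auxiliary problems in which one tail of the prior is collapsed to a point, we show that the averages of this function over tails are monotone. That property is enough to compare indices.

Our contributions are as follows.

1. For reward models indexed by their mean, we prove that evidence which does not raise the posterior mean never raises the index, whatever the prior, if and only if all likelihood functions are unimodal (Theorem 3.1). In continuous time, we assume that the reward laws are equivalent on finite time intervals.
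2. In these models, unimodality yields a general comparison of priors (Theorem 3.2). In particular, both monotonicity properties of the index in Ding and Ryzhov (2016) hold for every one-parameter exponential family and every prior with a finite mean.
3. For such families, we compare optimal values in finite-horizon allocation problems with independent arms and affine payoffs (Theorem 4.1). This removes the restriction to Bernoulli and normal rewards from Yu's comparison of nonconjugate priors with equal means.
4. For any prior with finite variance, and without unimodality, we bound the total squared bonus. The constant is sharp in continuous time (Theorem 5.1).

## 2. Optimal learning with general rewards and priors

Section 2.1 describes the learning models, and Section 2.2 collects the facts about Gittins indices that we need. Section 2.3 shows why arguments based on the convex order cannot prove our comparison of priors.

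### 2.1. Learning models

We consider one arm. Its mean reward per unit time is an unknown number $\lambda$ in a Borel set $\Lambda\subseteq\mathbb R$. Given $\lambda$, the observations have law $\mathbb P_\lambda$, and distinct values of $\lambda$ give distinct laws.

In *discrete time*, the observations $W_1,W_2,\dots$ are independent given $\lambda$. They have a jointly measurable density $f(w;\lambda)$ with respect to a $\sigma$-finite measure $\mathrm dw$, and the likelihood is $L_n(\lambda)=\prod_{i\le n}f(W_i;\lambda)$.

In *continuous time*, we observe a process $(X_t)$ that is a Lévy process given $\lambda$. We assume that the laws of its path on $[0,t]$ are mutually equivalent for every $t$. We write $L_t(\lambda)$ for jointly measurable densities with respect to one of these laws.

In either case, we fix versions of the densities on a set of observations of full measure. Let $\mathcal L$ be the class of all finite products of the resulting functions of $\lambda$. These are the likelihood functions of finite histories.

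A *belief* is a probability measure $\pi$ on $\Lambda$ with $\int|\lambda|\,\mathrm d\pi<\infty$, and $m(\pi)$ denotes its mean. A *posterior* of $\pi$ is a belief proportional to $\ell\pi$ for some $\ell\in\mathcal L$. A function $\ell$ on $\Lambda$ is *unimodal* if

$$\ell(b)\ge\min\{\ell(a),\ell(d)\}\qquad\text{for all }a<b<d\text{ in }\Lambda .$$

We call the model unimodal if every $\ell\in\mathcal L$ is unimodal. The definition has the following consequence, together with its mirror image:

$$\ell(\lambda)>\ell(b)\text{ for some }\lambda>b\quad\Longrightarrow\quad\ell\text{ is nondecreasing on }\Lambda\cap(-\infty,b].\tag{2.1}$$

Indeed, let $a<a'\le b$. Unimodality first gives $\ell(a)\le\ell(b)<\ell(\lambda)$, and then $\ell(a')\ge\min\{\ell(a),\ell(\lambda)\}=\ell(a)$.

### 2.2. Review of Gittins indices

Fix a discount rate $c>0$, and write $\gamma=\mathrm e^{-c}$ in discrete time. For a stopping time $\tau>0$, possibly infinite, let

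$$F_\tau(\lambda)=\mathbb E_\lambda[1-\mathrm e^{-c\tau}].$$

This is the normalized discounted time spent on the arm when its true mean is $\lambda$. The Gittins index is

$$R(\pi)=\sup_{\tau>0}\frac{\int\lambda F_\tau\,\mathrm d\pi}{\int F_\tau\,\mathrm d\pi}.\tag{2.2}$$

Deterministic $\tau$ show that $R(\pi)\ge m(\pi)$. As a supremum of continuous functions, $R$ is lower semicontinuous on the set of mixtures of finitely many given beliefs.

In continuous time, let $R^h$ be the supremum over stopping times with values in $\{h,2h,\dots,\infty\}$. This is the index of a discrete-time model whose observations are path segments of length $h$, with $\gamma=\mathrm e^{-ch}$. Replacing $\tau$ by $h(\lfloor\tau/h\rfloor+1)$ and using dominated convergence, we obtain

$$R^h(\pi)\uparrow R(\pi)\qquad\text{as }h=2^{-k}\downarrow0.\tag{2.3}$$

We may therefore work mainly in discrete time, where $1-\gamma\le F_\tau\le1$. For a finite signed measure $\sigma$ on $\Lambda$, define

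$$V(\sigma)=\sup_{\tau\ge1}\int F_\tau\,\mathrm d\sigma .$$

The functional $V$ is monotone, positively homogeneous, and Lipschitz in total variation. By (2.2), $V((\lambda-r)\pi)$ has the sign of $R(\pi)-r$. Bellman's equation reads

$$V(\sigma)=(1-\gamma)\sigma(\Lambda)+\gamma\int V(f(w;\cdot)\sigma)^+\,\mathrm dw.\tag{2.4}$$

Iterating (2.4) $n$ times leaves a remainder of at most $\gamma^n|\sigma|(\Lambda)$. Hence the supremum defining $V(\sigma)$ is attained by both

$$\underline\tau=\inf\{n\ge1:V(L_n\sigma)\le0\}\qquad\text{and}\qquad\overline\tau=\inf\{n\ge1:V(L_n\sigma)<0\}.\tag{2.5}$$

These rules are defined for all data. We can thus evaluate them at values of $\lambda$ outside the support of $\sigma$.

### 2.3. The failure of the convex order

Let $\Lambda=\{\frac15,\frac12,\frac45\}$, and let the reward have the following probabilities.

| | $w=0$ | $w=1/2$ | $w=1$ |
|---|---|---|---|
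| $\lambda=1/5$ | $4/5$ | $0$ | $1/5$ |
| $\lambda=1/2$ | $2/5$ | $1/5$ | $2/5$ |
| $\lambda=4/5$ | $1/5$ | $0$ | $4/5$ |

A likelihood either vanishes at both ends of $\Lambda$, or its middle value is the geometric mean of the other two. The model is therefore unimodal.

Take $\pi=(0.945,0.01,0.045)$ and $\pi'=(0.9,0.1,0)$. Both have mean $0.23$, and $\pi'$ is the more concentrated, in the sense that $\mathrm d\pi'/\mathrm d\pi$ is unimodal. Under either belief, the next posterior mean $m_1$ exceeds $0.4$ only if $W_1=\frac12$. Thus $\mathbb E(m_1-0.4)^+$ equals $0.0002$ under $\pi$ and $0.002$ under $\pi'$.

This quantity is the knowledge gradient against a known alternative worth $0.4$, and it is ten times larger for the more concentrated belief. Nevertheless, Theorem 3.2 will show that $R(\pi')\le R(\pi)$ for every discount rate. Other weaknesses of the knowledge gradient under non-Gaussian rewards are described by Ding and Ryzhov (2016) and Edwards *et al.* (2017).

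## 3. The Gittins index and unimodal likelihoods

Our main result is the following characterization.

**Theorem 3.1.** *Consider a model as in Section 2.1, in discrete or continuous time, and fix $c>0$. The following are equivalent.*

(a) *The model is unimodal.*

(b) *For every belief $\pi$ and every posterior $\pi'$ of $\pi$ with $m(\pi')\le m(\pi)$, we have $R(\pi')\le R(\pi)$.*

(c) *For every belief $\pi$ and every posterior $\pi'$ of $\pi$ with $m(\pi')=m(\pi)$, we have $R(\pi')\le R(\pi)$.*

*If (a) fails, then (c) fails for a belief supported on three points.*

In particular, the validity of the rule does not depend on the discount rate. Sufficiency is a special case of the next result, in which $\pi'$ need not be a posterior. The comparison of distributions through a unimodal density ratio goes back to Whitt (1985).

**Theorem 3.2.** *Suppose that the model is unimodal. Let $\pi$ and $\pi'$ be beliefs such that $\pi'$ has a unimodal density with respect to $\pi$ and $m(\pi')\le m(\pi)$. Then $R(\pi')\le R(\pi)$.*

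Section 3.1 derives the required property of optimal stopping rules, Section 3.2 proves Theorem 3.2, and Section 3.3 proves Theorem 3.1.

### 3.1. The structure of optimal stopping rules

Throughout this subsection, time is discrete and the model is unimodal. We say that $\sigma$ *changes sign at* $r$ if it is nonpositive on $(-\infty,r)$, nonnegative on $(r,\infty)$, and has no mass at $r$.

**Lemma 3.1.** *Let $\sigma$ change sign at $r$, and let $\underline\tau$ and $\overline\tau$ be given by (2.5).*

(i) *Suppose that $V(\sigma)\ge0$, and that $\sigma$ is carried by $(-\infty,b]$ for some $b\in\Lambda$ with $b>r$. Then $F_{\overline\tau}(\lambda)\ge F_{\overline\tau}(b)$ for all $\lambda>b$.*

(ii) *Suppose that $V(\sigma)\le0$, and that $\sigma$ is carried by $[a,\infty)$ for some $a\in\Lambda$ with $a<r$. Then $F_{\underline\tau}(\lambda)\le F_{\underline\tau}(a)$ for all $\lambda<a$.*

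*Proof.* (i) Consider data for which $L_n(\lambda)>L_n(b)$. By (2.1), $L_n$ is nondecreasing on $\Lambda\cap(-\infty,b]$. On this set, there is then a constant $k\ge0$ with $L_n\le k$ to the left of $r$ and $L_n\ge k$ to the right. Hence $L_n\sigma\ge k\sigma$, so $V(L_n\sigma)\ge0$ and $\overline\tau\ne n$.

It follows that $L_n(\lambda)\le L_n(b)$ on $\{\overline\tau=n\}$. Integrating gives $\mathbb P_\lambda(\overline\tau=n)\le\mathbb P_b(\overline\tau=n)$, and the claim follows from $F_\tau(\lambda)=1-\sum_n\gamma^n\mathbb P_\lambda(\tau=n)$.

(ii) If $L_n(\lambda)>L_n(a)$, then $L_n$ is nonincreasing on $\Lambda\cap[a,\infty)$. Thus $L_n\sigma\le k\sigma$ for some $k\ge0$, so $V(L_n\sigma)\le0$ and $\underline\tau\le n$. Therefore $\mathbb P_\lambda(\underline\tau>n)\le\mathbb P_a(\underline\tau>n)$. Now use $F_\tau(\lambda)=(1-\gamma)\sum_{n\ge0}\gamma^n\mathbb P_\lambda(\tau>n)$. □

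Lemma 3.1 concerns parameters outside the support. Collapsing a tail turns it into a statement about all parameters.

**Lemma 3.2.** *Let $\pi$ be a belief and $r=R(\pi)$. Let $F=F_\tau$ for a stopping time that attains $V((\lambda-r)\pi)=0$, and put $\rho=|\lambda-r|\pi$. Then, for all $a,b\in\Lambda$,*

$$\int_{(-\infty,a)}(F-F(a))\,\mathrm d\rho\le0\quad\text{if }a<r,\qquad\int_{(b,\infty)}(F-F(b))\,\mathrm d\rho\ge0\quad\text{if }b>r.\tag{3.1}$$

*Proof.* Let $\sigma=(\lambda-r)\pi$. Form $\sigma^b$ by moving the mass of $\sigma$ on $(b,\infty)$ to the point $b$. Form $\sigma_a$ by moving its mass on $(-\infty,a)$ to the point $a$. Both measures change sign at $r$. We claim that $V(\sigma^b)\le0$ and $V(\sigma_a)\le0$.

Suppose that $V(\sigma^b)>0$. By Lemma 3.1(i), an optimal rule for $\sigma^b$ has a function $\tilde F$ with $\tilde F\ge\tilde F(b)$ on $(b,\infty)$. Then $\int\tilde F\,\mathrm d\sigma\ge\int\tilde F\,\mathrm d\sigma^b>0$, which contradicts $V(\sigma)=0$.

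Suppose that $V(\sigma_a)>0$. Write $\sigma=\sigma^+-\sigma^-$ and $\sigma_a=\sigma^+-\sigma_a^-$ for the Jordan decompositions, and note that $\sigma^+\ne0$. By continuity, $V(s\sigma^+-\sigma_a^-)=0$ for some $s\in[0,1)$. By Lemma 3.1(ii), an optimal rule for this measure has a function $\tilde F$ with $\tilde F\le\tilde F(a)$ on $(-\infty,a)$. Since $\tilde F\ge1-\gamma$,

$$\int\tilde F\,\mathrm d\sigma>s\int\tilde F\,\mathrm d\sigma^+-\int\tilde F\,\mathrm d\sigma_a^-=0,$$

which is again a contradiction.

Consequently, $\int F\,\mathrm d\sigma_a$ and $\int F\,\mathrm d\sigma^b$ are both at most $0=\int F\,\mathrm d\sigma$. These two inequalities are (3.1). □

### 3.2. Comparison of beliefs

The next lemma does not involve the observations. It shows that (3.1) can take the place of monotonicity of $F$.

**Lemma 3.3.** *Let $\pi'$ and $\pi=v\pi'$ be beliefs, where $v:\Lambda\to[0,\infty)$ and $-v$ is unimodal. Suppose that $m(\pi)\ge m(\pi')$ and $r\ge m(\pi')$. Let $F:\Lambda\to[0,1]$ satisfy (3.1) with $\rho=|\lambda-r|\pi'$, and suppose that $\int(\lambda-r)F\,\mathrm d\pi'\ge0$. Then*

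$$\int(\lambda-r)F\,\mathrm d\pi\ge\int(\lambda-r)F\,\mathrm d\pi'.$$

*Proof.* Let $B=\Lambda\cap(-\infty,r)$ and $G=\Lambda\cap(r,\infty)$. Write $\bar F_J$ for the $\rho$-average of $F$ over a set $J$. If $\rho(G)=0$, then $(\lambda-r)F=0$ almost everywhere, and both sides vanish. Otherwise $\rho(B)\ge\rho(G)>0$, because $r\ge m(\pi')$. The hypothesis $\bar F_G\,\rho(G)\ge\bar F_B\,\rho(B)$ then gives

$$\bar F_B\le\bar F_G.\tag{3.2}$$

*Step 1: tail averages.* Let $J$ be an initial segment of $B$ with $\rho(J)>0$, and put $\phi=(\bar F_J-F)^+$. For $a\in B\setminus J$, (3.1) gives

$$(\bar F_J-F(a))\,\rho((-\infty,a))\le\int_{(-\infty,a)\setminus J}(\bar F_J-F)\,\mathrm d\rho .$$

Thus $\phi(a)\le\rho(J)^{-1}\int_{(-\infty,a)\setminus J}\phi\,\mathrm d\rho$. Iterating, and integrating over strictly ordered $n$-tuples, we get $\phi(a)\le(\rho(B)/\rho(J))^n/n!$ for every $n$. Hence

$$F\ge\bar F_J\quad\text{on }B\setminus J.\tag{3.3}$$

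In particular, $\bar F_J$ is nondecreasing in the initial segment $J$. Symmetrically, if $J$ is a final segment of $G$ with $\rho(J)>0$, then $F\le\bar F_J$ on $G\setminus J$, and $\bar F_J$ is nonincreasing in $J$.

*Step 2: two moments.* Extend $v$ to the convex hull of $\Lambda$ by

$$v(x)=\max\Big\{\inf_{\lambda\le x}v(\lambda),\ \inf_{\lambda\ge x}v(\lambda)\Big\}.$$

This agrees with $v$ on $\Lambda$, and $-v$ remains unimodal. Put

$$\kappa=\max\{1,v(r)\},\qquad u=v-\kappa,\qquad\delta_+=\int_Gu\,\mathrm d\rho,\qquad\delta_-=\int_Bu\,\mathrm d\rho .$$

Then

$$\delta_+-\delta_-=m(\pi)-m(\pi')+(\kappa-1)(r-m(\pi'))\ge0.\tag{3.4}$$

We show that $\delta_+\ge0$, using the cut argument of Karlin and Novikoff (1963). If $\delta_+<0$, then also $\delta_-<0$, so $u$ is negative at points on both sides of $r$. Hence $u(r)<0$, which forces $\kappa=1$ and $\int u\,\mathrm d\pi'=0$. The set $\{u<0\}$ is an interval with endpoints $a<r<b$, not both infinite.

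Let $h$ be the affine function that agrees with $(\lambda-r)^+$ at $a$ and $b$. If $a=-\infty$, take $h=b-r$ instead, and if $b=\infty$, take $h=\lambda-a$. In each case, $h$ has slope $h'\ge0$ and $((\lambda-r)^+-h)u\ge0$. Therefore $\delta_+\ge\int hu\,\mathrm d\pi'=h'\,(m(\pi)-m(\pi'))\ge0$, a contradiction.

*Step 3: conclusion.* Since $u(r)\le0$, the set $I=B\cap\{u>0\}$ is an initial segment of $B$ on which $u$ is nonincreasing. Let $k_-=\bar F_I$, or $k_-=0$ if $\rho(I)=0$.

On $B\setminus I$, we have $u\le0$ and, by (3.3), $F\ge k_-$. On $I$, we have $u=\int_0^\infty\mathbf 1\{u>s\}\,\mathrm ds$. Each set $I\cap\{u>s\}$ is an initial segment, over which $F-k_-$ has a nonpositive integral by Step 1. Together, these facts give

$$\int_BuF\,\mathrm d\rho\le k_-\delta_-,\qquad0\le k_-\le\bar F_B.$$

Let $k_+$ be the average of $F$ over $G\cap\{u>0\}$, or $k_+=1$ if this set is null. The symmetric argument gives $\int_GuF\,\mathrm d\rho\ge k_+\delta_+$ and $k_+\ge\bar F_G$. By (3.2) and Step 2,

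$$\int(\lambda-r)F\,\mathrm d\pi-\kappa\int(\lambda-r)F\,\mathrm d\pi'\ge(k_+-k_-)\delta_++k_-(\delta_+-\delta_-)\ge0.$$

Since $\kappa\ge1$, the result follows. □

*Proof of Theorem 3.2.* By (2.3), it suffices to consider discrete time. For $0<\varepsilon<1$, the belief $\pi'_\varepsilon=(1-\varepsilon)\pi'+\varepsilon\pi$ has mean at most $m(\pi)$, and has a positive unimodal density with respect to $\pi$. Let $v$ be the reciprocal of that density, and let $r=R(\pi'_\varepsilon)$.

Lemma 3.2, applied to $\pi'_\varepsilon$, supplies a function $F_\tau$ that satisfies the hypotheses of Lemma 3.3. Hence $\int(\lambda-r)F_\tau\,\mathrm d\pi\ge0$, and so $R(\pi)\ge R(\pi'_\varepsilon)$. Let $\varepsilon\downarrow0$ and use lower semicontinuity. □

### 3.3. Necessity of unimodality

We need to know that a parameter with small prior weight has a small effect on the index. In discrete time, the following lemma is immediate from $F_\tau\ge1-\gamma$. The continuous-time case is proved in the Appendix.

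**Lemma 3.4.** *For any $b,d\in\Lambda$, we have $\sup_{\tau>0}F_\tau(d)/F_\tau(b)<\infty$.*

*Proof of Theorem 3.1.* Theorem 3.2 shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Choose $\ell\in\mathcal L$, points $a<b<d$, and a number $\eta$ with $\ell(b)<\eta<\min\{\ell(a),\ell(d)\}$. For $q\in[0,1]$, let $\pi_{n,q}$ give the points $a,b,d$ weights proportional to

$$(1-q)\Big(\frac\eta{\ell(a)}\Big)^n,\qquad1,\qquad q\Big(\frac\eta{\ell(d)}\Big)^n .$$

Its posterior $\pi'_{n,q}$ under $\ell^n\in\mathcal L$ has weights proportional to

$$1-q,\qquad\Big(\frac{\ell(b)}\eta\Big)^n,\qquad q.$$

As $n\to\infty$, uniformly in $q$, we have $m(\pi_{n,q})\to b$ and $m(\pi'_{n,q})\to(1-q)a+qd$. For large $n$, there is therefore a $q_n$ for which the two means are equal. The beliefs $\pi_{n,q_n}$ converge to the point mass at $b$. The posteriors $\pi'_{n,q_n}$ converge to the belief $\pi^*$ on $\{a,d\}$ with mean $b$.

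By Lemma 3.4 and (2.2), $R(\pi_{n,q_n})\to b$. On the other hand, some event $A$ observed by time $1$ has $\mathbb P_d(A)>\mathbb P_a(A)$. The rule with $\tau=\infty$ on $A$ and $\tau=1$ otherwise has $F_\tau(d)>F_\tau(a)$, so $R(\pi^*)>b$. By lower semicontinuity, $R(\pi'_{n,q_n})>R(\pi_{n,q_n})$ for large $n$, and (c) fails. □

## 4. Specific reward models

Section 4.1 gives a criterion for unimodality, with examples. Sections 4.2 and 4.3 treat exponential families, which include exponential and Poisson rewards.

### 4.1. A criterion for unimodality

**Proposition 4.1.** (i) *A discrete-time model is unimodal if and only if, for each $a<b<d$ in $\Lambda$, there is an $\alpha\in[0,1]$ such that*

$$f(w;b)\ge f(w;a)^\alpha f(w;d)^{1-\alpha}\qquad\text{whenever }f(w;a)f(w;d)>0.$$

(ii) *Let $(X_t)$ be conditionally compound Poisson, with Lévy measure $g(z;\lambda)\nu(\mathrm dz)$, where $g>0$, and total rate $A(\lambda)$. The model is unimodal if and only if, for each $a<b<d$ in $\Lambda$, there is an $\alpha\in[0,1]$ such that*

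$$g(z;b)\ge g(z;a)^\alpha g(z;d)^{1-\alpha}\quad\text{for all }z,\qquad A(b)\le\alpha A(a)+(1-\alpha)A(d).$$

*Proof.* (i) The inequality is preserved by products, and a weighted geometric mean is at least the minimum. This proves sufficiency.

Conversely, unimodality gives $f(w;b)>0$ whenever $f(w;a)f(w;d)>0$. For such $w$, consider the vectors

$$\Big(\log\frac{f(w;a)}{f(w;b)},\ \log\frac{f(w;d)}{f(w;b)}\Big).$$

No finite sum of them lies in the open positive quadrant. By rational approximation, neither does any point of the convex cone that they generate. A separating linear functional has nonnegative coefficients, which we normalize to $(\alpha,1-\alpha)$.

(ii) The likelihoods are $\mathrm e^{-tA(\lambda)}\prod_ig(z_i;\lambda)$, up to factors free of $\lambda$. Apply the same argument to $g$, with the additional vector $(A(b)-A(a),A(b)-A(d))$. □

In particular, a model is unimodal if its log-likelihood is concave in some strictly monotone function $\theta$ of the mean.

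**Example 4.1** (Pure jump rewards). Let the reward be a driftless subordinator with Lévy measure $g(z;\theta)\nu(\mathrm dz)$, where $g>0$ and $\int|g-1|\,\mathrm d\nu<\infty$. Let $\theta$ range over an open interval on which the mean is strictly monotone. The likelihood is proportional to $\mathrm e^{-tA(\theta)}\prod g(\Delta X_s;\theta)$, where $A=\int(g-1)\,\mathrm d\nu$ and the product runs over the jumps up to time $t$ (Sato (1999, Theorems 33.1 and 33.2)). The model is thus unimodal if $\log g$ is concave in $\theta$ and $A$ is convex. This covers the gamma and Poisson processes, but does not require $X_t$ to be sufficient.

**Example 4.2** (Additive noise). Let $f(w;\lambda)=p(w-\lambda)$ with $\Lambda=\mathbb R$, where $p$ is a continuous, positive, symmetric density with a finite mean. Then the properties in Theorem 3.1 hold if and only if $p$ is log-concave. For necessity, apply Proposition 4.1(i) to the triple $(-h,0,h)$ at $w$ and at $-w$, and multiply to obtain $p(w)^2\ge p(w-h)p(w+h)$. Thus the rule holds for logistic and Laplace noise, and fails for Student noise.

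**Example 4.3** (Monotone likelihood ratios). The family $N(\lambda,\lambda^2)$, $\lambda>0$, does not have monotone likelihood ratios. It is unimodal, because its log-likelihood is concave in $1/\lambda$.

Conversely, the laws $(\frac12,\frac14,\frac14)$, $(\frac25,\frac15,\frac25)$, $(\frac14,\frac14,\frac12)$ on $\{1,2,3\}$ have monotone likelihood ratios. The observation $2$ has likelihood $(\frac14,\frac15,\frac14)$, so the rule fails. It also fails for a compound Poisson process with unit rate and these jump distributions.

### 4.2. Exponential families with arbitrary priors

Let $L_t=\exp(\theta X_t-t\psi(\theta))$, where $X_t$ is the cumulative reward, $\theta$ lies in an open interval $\Theta$, and $\lambda=\psi'(\theta)$ is strictly increasing. Time may be discrete or continuous. The model is unimodal because $\psi$ is convex. Starting from any prior $\pi_0$, the knowledge states are the beliefs $\pi_{t,x}\propto\mathrm e^{\theta x-t\psi(\theta)}\pi_0$.

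**Corollary 4.1.** *If $t\le t'$ and $m(\pi_{t',x'})\le m(\pi_{t,x})$, then $R(\pi_{t',x'})\le R(\pi_{t,x})$. Thus the index is a function $R(t,m)$ that is nonincreasing in $t$ and nondecreasing in $m$.*

*Proof.* The density of $\pi_{t',x'}$ with respect to $\pi_{t,x}$ is proportional to $\exp(\theta(x'-x)-(t'-t)\psi(\theta))$, which is log-concave. Apply Theorem 3.2. □

Indices computed for conjugate priors also bound the index for other priors. Suppose that $\Theta$ is the whole natural parameter space. For $s>0$ and $m\in\psi'(\Theta)$, the density proportional to $\mathrm e^{s(m\theta-\psi(\theta))}$ defines a belief with mean $m$ (Diaconis and Ylvisaker (1979)). Denote its index by $R^{\mathrm{conj}}(s,m)$.

**Corollary 4.2.** *Let $\theta$ have prior density $\mathrm e^{-U}$, where $s_1\psi''\le U''\le s_2\psi''$. If $t+s_1>0$, then*

$$R^{\mathrm{conj}}(t+s_2,m)\le R(t,m)\le R^{\mathrm{conj}}(t+s_1,m).$$

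*Proof.* The three beliefs have the same mean, and each has a log-concave density with respect to the next. □

### 4.3. General allocation problems

For exponential families, the comparison extends beyond index policies. Consider $M$ independent arms with integrable means $\lambda^1,\dots,\lambda^M$, finitely many periods, and finitely many actions. Each action yields one observation from at most one arm. The total payoff is $\sum_x\alpha_x\lambda^x+\beta$, where $\alpha_x$ and $\beta$ are functions of the sequence of actions. This includes bandits with arbitrary discount weights, sampling and switching costs, and selection of the best arm.

**Theorem 4.1.** *Suppose that arm 1 belongs to an exponential family as in Section 4.2. Let $\pi$ and $\pi'$ be beliefs about it with equal means, such that $\pi'$ has a density with respect to $\pi$ that is log-concave in $\theta$. Then the optimal expected payoff under $\pi'$ is at most that under $\pi$.*

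The induction below follows the pattern of Yu (2011a). The new ingredient is Lemma 3.3, which supplies the one-step convex order for every family and prior.

*Proof.* We may assume that $\pi$ is not a point mass. Suppose first that it has compact support in $\Theta$.

*Step 1: convex order.* Let $m_1$ and $m_1'$ be the posterior means after one observation, under $\pi$ and $\pi'$ respectively. Assume for the moment that $\mathrm d\pi'/\mathrm d\pi$ is positive and unimodal, and let $r\ge m(\pi)$.

The event $A=\{m_1'>r\}$ is an upper half-line of observations. Hence $F(\lambda)=\mathbb P_\lambda(A)$ is nondecreasing, and satisfies (3.1). Lemma 3.3 gives

$$\mathbb E(m_1'-r)^+=\int(\lambda-r)F\,\mathrm d\pi'\le\int(\lambda-r)F\,\mathrm d\pi\le\mathbb E(m_1-r)^+.$$

For $r\le m(\pi)$, reflection gives the same inequality for $(r-\cdot)^+$. The positivity assumption is removed by passing to $(1-\varepsilon)\pi'+\varepsilon\pi$ and letting $\varepsilon\downarrow0$. Since the means agree, $m_1'\le_{\mathrm{cx}}m_1$.

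*Step 2: induction.* Let $H$ record the past actions and the observations from arms other than arm 1. Let $J_H(\pi)$ be the optimal expected total payoff after $H$, when the current belief about arm 1 is $\pi$. It is a supremum of linear functionals, and so is convex in $\pi$.

We show by backward induction that $J_H(\pi')\le J_H(\pi)$ for all compactly supported pairs as in the theorem. At the end of the horizon, $J_H$ depends only on the mean. For an action that does not sample arm 1, the induction hypothesis applies directly.

Consider an action that samples arm 1 and leads to $H'$. Let $\pi_x\propto\mathrm e^{\theta x-\psi(\theta)}\pi$ for $x\in\mathbb R$. The mean $m(\pi_x)$ increases continuously and strictly through the interior $D$ of the convex hull of the support of $\lambda$ under $\pi$. Define a bounded function $j$ on $D$ by $j(m(\pi_x))=J_{H'}(\pi_x)$.

The function $j$ is convex. Indeed, suppose that $m(\pi_x)=qm(\pi_y)+(1-q)m(\pi_z)$. The density of $\pi_x$ with respect to $q\pi_y+(1-q)\pi_z$ has the form $\mathrm e^{\theta x}/(c_1\mathrm e^{\theta y}+c_2\mathrm e^{\theta z})$, which is log-concave. By the induction hypothesis and convexity of $J_{H'}$,

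$$J_{H'}(\pi_x)\le J_{H'}(q\pi_y+(1-q)\pi_z)\le qJ_{H'}(\pi_y)+(1-q)J_{H'}(\pi_z).$$

Every one-step posterior of $\pi'$ has its mean in $D$, and has a log-concave density with respect to each $\pi_x$. By the induction hypothesis, its value is at most $j(m_1')$. The value of the action under $\pi'$ is therefore at most $\mathbb Ej(m_1')\le\mathbb Ej(m_1)$, and the latter is its value under $\pi$.

*Step 3: general supports.* If $\pi'$ is a point mass, some optimal policy for $\pi'$ ignores the observations from arm 1. That policy earns the same payoff under $\pi$.

Otherwise, let $\psi'(\theta_0)=m(\pi)$, and consider the log-concave functions $e_s(\theta)=\min\{1,\mathrm e^{s(\theta-\theta_0)}\}$. Reweighting $\pi'$ by $e_s$ strictly raises its mean for $s>0$, and strictly lowers it for $s<0$. Restrict both beliefs to compact intervals $K_k\uparrow\Theta$. For large $k$, the intermediate value theorem gives $s_k\to0$ such that the normalized restrictions of $\pi$ and $e_{s_k}\pi'$ have equal means.

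These restrictions converge to $\pi$ and $\pi'$ in the norm $\sigma\mapsto\int(1+|\lambda|)\,\mathrm d|\sigma|$. The optimal payoff is Lipschitz in this norm, so the inequality passes to the limit. □

## 5. The total amount of exploration

Without unimodality, neutral evidence can raise the bonus. The bonus still decays on average, in every model. Let $\pi_t$ be the posterior at time $t$, and write $R_t=R(\pi_t)$ and $m_t=m(\pi_t)$.

**Theorem 5.1.** *Consider any model as in Section 2.1, and any prior with $\operatorname{var}(\lambda)<\infty$. In discrete and continuous time, respectively,*

$$\sum_{n=0}^\infty\mathbb E(R_n-m_n)^2\le\frac\gamma{1-\gamma}\operatorname{var}(\lambda),\qquad\int_0^\infty\mathbb E(R_t-m_t)^2\,\mathrm dt\le\frac{\operatorname{var}(\lambda)}c .$$

*For each $c>0$, the constant $1/c$ cannot be reduced.*

The proof is a quantitative form of the classical argument that the gains from experimentation vanish in the long run; see Aghion *et al.* (1991).

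*Proof.* In discrete time, fix $r$ and let $U_n=V((\lambda-r)\pi_n)^+$. This is a supremum of linear functionals of $\pi_n$, and hence a submartingale in the filtration $(\mathcal F_n)$ of the observations. It satisfies

$$(m_n-r)^+\le U_n\le\mathbb E[(\lambda-r)^+\mid\mathcal F_n].$$

On the event $\{m_n<r<R_n\}$, equation (2.4) gives

$$\mathbb E[U_{n+1}\mid\mathcal F_n]-U_n=\frac{1-\gamma}\gamma(U_n+r-m_n)\ge\frac{1-\gamma}\gamma(r-m_n).$$

Summing over $n$, we obtain

$$\frac{1-\gamma}\gamma\sum_n\mathbb E\big[(r-m_n)\mathbf 1\{m_n<r<R_n\}\big]\le\mathbb E(\lambda-r)^+-(m_0-r)^+.$$

Now integrate over $r\in\mathbb R$. The $n$th summand becomes $\frac12\mathbb E(R_n-m_n)^2$, and the right-hand side becomes $\frac12\operatorname{var}(\lambda)$. This proves the first bound.

In continuous time, apply this bound to $R^h$ at the times $s,s+h,s+2h,\dots$, conditionally on the history up to $s$. Take expectations and integrate over $s\in[0,h)$. This gives

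$$\int_0^\infty\mathbb E(R^h(\pi_t)-m_t)^2\,\mathrm dt\le\frac h{\mathrm e^{ch}-1}\operatorname{var}(\lambda)\le\frac{\operatorname{var}(\lambda)}c .$$

The second bound follows from (2.3) and monotone convergence.

For sharpness, let $(X_t)$ be a Brownian motion with drift $\lambda\in\{0,1\}$ and variance rate $\varepsilon^2$. Define $\xi>0$ by $\xi(1+\xi)=2c\varepsilon^2$. Against a retirement reward $r\in(0,1)$, it is optimal to stop when the posterior odds fall to $\xi r/((1+\xi)(1-r))$; see Bolton and Harris (1999) or Cohen and Solan (2013). Equivalently,

$$R_t-m_t=\frac{m_t(1-m_t)}{\xi+m_t}.$$

Since $\mathrm d\langle m\rangle_t=\varepsilon^{-2}m_t^2(1-m_t)^2\,\mathrm dt$ and $m_t\to\lambda$, Itô's formula for $\log(\xi+m_t)$ yields

$$c\int_0^\infty\mathbb E(R_t-m_t)^2\,\mathrm dt=\xi(1+\xi)\Big[\log\Big(1+\frac{m_0}\xi\Big)-m_0\log\Big(1+\frac1\xi\Big)\Big].$$

Divide by $\operatorname{var}(\lambda)=m_0(1-m_0)$ and let $m_0\downarrow0$. The limit is $(1+\xi)(1-\xi\log(1+1/\xi))$, which tends to $1$ as $\varepsilon\downarrow0$. □

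## 6. Conclusion

For the reward models considered here, which are indexed by their mean, we have shown that neutral evidence never raises the Gittins index exactly when all likelihood functions are unimodal. The condition depends on neither the prior nor the discount rate. In discrete time, it can be checked on a single observation, and for compound Poisson rewards, on the Lévy measure. The monotonicity found in the gamma-exponential and gamma-Poisson problems is thus a property of their likelihoods, and does not rely on the gamma prior.

For exponential families, the comparison of priors extends to general allocation problems. Section 2.3 shows that unimodality alone does not give this extension. It remains open to characterize the models that do.

## Appendix. Proof of Lemma 3.4

The Hellinger affinity of $\mathbb P_b$ and $\mathbb P_d$ on $[0,t]$ is multiplicative in $t$, and it is positive because the laws are equivalent. It therefore equals $\mathrm e^{-\kappa t}$ for some finite $\kappa\ge0$.

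By the approximation used for (2.3), it suffices to bound $F_\tau(d)/F_\tau(b)$ for stopping times on a grid of mesh $h$, uniformly in $h$. Put $\gamma=\mathrm e^{-ch}$ and $\beta=\mathrm e^{-\kappa h}$. Let $A_n$ and $S_n$ be the integrals of $\sqrt{L_{nh}(b)L_{nh}(d)}$ over $\{\tau>nh\}$ and $\{\tau=nh\}$, respectively. Then $A_0=1$ and $A_n+S_n=\beta A_{n-1}$, so

$$1-\sum_{n\ge1}\gamma^nS_n=(1-\gamma\beta)\sum_{n\ge0}\gamma^nA_n .$$

By the Cauchy–Schwarz inequality,

$$\sum_{n\ge1}\gamma^nS_n\le\sqrt{1-F_\tau(d)}\le1-\frac{F_\tau(d)}2,\qquad\sum_{n\ge0}\gamma^nA_n\le\frac{\sqrt{F_\tau(b)F_\tau(d)}}{1-\gamma}.$$

Since $(1-\gamma\beta)/(1-\gamma)\le1+\kappa/c$, we conclude that $F_\tau(d)\le4(1+\kappa/c)^2F_\tau(b)$. □

## References

Aghion, P., Bolton, P., Harris, C. and Jullien, B. (1991). Optimal learning by experimentation. *Rev. Econom. Stud.* **58**, 621–654.

Bolton, P. and Harris, C. (1999). Strategic experimentation. *Econometrica* **67**, 349–374.

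Cohen, A. and Solan, E. (2013). Bandit problems with Lévy processes. *Math. Operat. Res.* **38**, 92–107.

Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* **7**, 269–281.

Ding, Z. and Ryzhov, I. O. (2016). Optimal learning with non-Gaussian rewards. *Adv. Appl. Prob.* **48**, 112–136.

Edwards, J., Fearnhead, P. and Glazebrook, K. (2017). On the identification and mitigation of weaknesses in the knowledge gradient policy for multi-armed bandits. *Prob. Eng. Inf. Sci.* **31**, 239–263.

Ekström, E. and Vaicenavicius, J. (2015). Bayesian sequential testing of the drift of a Brownian motion. *ESAIM Prob. Statist.* **19**, 626–648.

Ekström, E. and Wang, Y. (2022). Bayesian sequential composite hypothesis testing in discrete time. *ESAIM Prob. Statist.* **26**, 265–282.

Gittins, J. C. and Wang, Y.-G. (1992). The learning component of dynamic allocation indices. *Ann. Statist.* **20**, 1625–1636.

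Gittins, J. C., Glazebrook, K. D. and Weber, R. (2011). *Multi-Armed Bandit Allocation Indices*, 2nd edn. John Wiley, Chichester.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific J. Math.* **13**, 1251–1279.

Sato, K.-I. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

Whitt, W. (1985). Uniform conditional variability ordering of probability distributions. *J. Appl. Prob.* **22**, 619–633.

Yu, Y. (2011a). Structural properties of Bayesian bandits with exponential family distributions. Preprint, arXiv:1103.3089.

Yu, Y. (2011b). Prior ordering and monotonicity in Dirichlet bandits. Preprint, arXiv:1101.4903.
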